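\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{corol}[theorem]{\sc Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{\sc Definition}
\newtheorem{examp}[theorem]{\sc Example}
\newtheorem{remk}[theorem]{\sc Remark}
\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}
\title{On the Topology of Solution Sets of Linear Complementarity Problems with Bordered Semimonotone Star Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This article classifies the solution sets of LCP$(q,A)$ when $A$ is obtained from a $P_0$-matrix by adjoining a positive column, a negative row and a zero corner. These semimonotone star matrices were asserted to have connected solution sets when the leading block is in $P_0\cap Q$. We prove that every nonempty compact polyhedron occurs up to piecewise linear homeomorphism, even with such a block. For strictly feasible problems there is exactly one constraint: the components have index $-1$, $0$ or $1$, and the indices add up to $1$. The bound on the index holds for the bounded components of every LCP whose matrix is a rank one perturbation of a $P_0$-matrix. For these matrices an isolated solution is stable if and only if its index is nonzero. For $P_0$-matrices themselves we find a restriction that is finer than homotopy type. A bounded solution set of dimension $d\geq1$ collapses to smaller dimension, provided that each of its $d$-dimensional cells contains a nondegenerate solution.\\

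\noindent{\bf Keywords:} Linear complementarity problem, semimonotone star matrix, $P_0$-matrix, index, stability, collapsible complex.\\

\noindent{\bf AMS subject classifications:} 90C33, 55M25, 57Q10.
\end{abstract}

\section{Introduction}
The star property of copositive matrices goes back to Gowda \cite{gowda}, and Jana, Das and Sinha \cite{jds} carried it over to semimonotone matrices. Their study of connectedness concerns the matrices
\begin{equation}\label{border}
A=\begin{bmatrix} B & u\\ -v^T & 0\end{bmatrix}\in R^{n\times n},\qquad B\in P_0,\quad u>0,\quad v>0,
\end{equation}
which we call {\it bordered} matrices. They showed that these are semimonotone star matrices.

Connectedness of solution sets was studied by Cao and Ferris \cite{cf} and by Jones and Gowda \cite{jg}, who proved it for $P_0\cap Q$-matrices. It survives the addition of a zero row and an arbitrary column \cite{mps,gmp}. Remark 5.2 and Theorem 5.24 of \cite{jds} assert that it also survives the border \eqref{border} when $B\in P_0\cap Q$, and that $A$ is then a $P_0$-matrix. Both assertions fail already in order three, as Section 6 shows. This leaves the question of what the solution sets of these matrices are.

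For $A\in R^{n\times n}$ and $q\in R^n$, the {\it linear complementarity problem} LCP$(q,A)$ asks for $z$ with
\begin{equation}\label{lcp}
z\geq0,\qquad w=q+Az\geq0,\qquad z^Tw=0 .
\end{equation}
Its solution set is $\SOL(q,A)$. Each bounded component of this set has an integer index, and a component of nonzero index persists under perturbation of the data.

Our main result, Theorem \ref{main}, answers the question completely. For a bordered matrix and $q_n>0$, the components can be arbitrary compact connected polyhedra. Their indices can be any numbers from $\{-1,0,1\}$ with sum $1$, and no other indices occur. For comparison, equilibrium components of bimatrix games can have any index \cite{gss}. The bound on the index holds for all rank one perturbations of $P_0$-matrices and fails in rank two. We also show that in rank one the index decides the stability of an isolated solution. In general the degree gives only sufficient conditions; for instance, there are $Q$-matrices of degree zero \cite{howe}.

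Without the border, the geometry is much more rigid. Eaves \cite{eaves} showed that a nondegenerate isolated solution for a $P_0$-matrix is the only solution. Theorem \ref{free} extends this to every dimension: a pure complex of bounded cells, whose maximal cells contain nondegenerate solutions, must have a free face if its dimension is positive.

We use two known ideas. A rank one problem can be reduced to a scalar equation along a path, as was done for games by Adsul et al.\ \cite{adsul}. Piecewise linear equations can be written as complementarity conditions, as in Eaves and Lemke \cite{el}.

The article is arranged in the following way. Section 2 fixes notation and lists the results we quote. Section 3 treats index and stability. Section 4 gives the classification for bordered matrices, and Section 5 proves the theorem on free faces. Section 6 works out an example, and Section 7 states what remains open.

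\section{Preliminaries}
For $x\in R^n$ let $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The $i$th column of a matrix $M$ is $M_i$, and $e_i$ is the $i$th unit vector. PL stands for piecewise linear. A PL map is continuous and has finitely many affine pieces. A {\it compact polyhedron} is a finite union of convex polytopes.

A square matrix $A$ is\\
$-$ a $P$ ($P_0$)-matrix if its principal minors are positive (nonnegative);\\
$-$ a $Q$-matrix if LCP$(q,A)$ is solvable for every $q$;\\
$-$ {\it semimonotone} ({\it strictly semimonotone}) if every $0\neq z\geq0$ has an index $i$ with $z_i>0$ and $(Az)_i\geq0$ (respectively $>0$);\\
$-$ {\it semimonotone star} if it is semimonotone and $A^Tz\leq0$ on $\SOL(0,A)$.

The {\it normal map} of LCP$(q,A)$ is
$$F(x)=q+Ax^+-x^- .$$
The affine map $z\mapsto z-(q+Az)$ takes $\SOL(q,A)$ bijectively onto $F^{-1}(0)$, with inverse $x\mapsto x^+$. We identify the two sets. The {\it index} of a bounded component $C$ is the Brouwer degree $\deg(F,U,0)$, where $U$ is a bounded open neighborhood of $C$ whose closure contains no other zeros. We use the standard properties of the degree \cite{deimling}. An isolated solution $z^*$ is {\it stable} if, for each neighborhood $V$ of $z^*$, every problem with data close enough to $(q,A)$ has a solution in $V$; see \cite{gp}.

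A solution is {\it nondegenerate} if $z+w>0$. The {\it cells} of $\SOL(q,A)$ are the faces of $\{z\geq0:q+Az\geq0\}$ that lie in $\SOL(q,A)$. In a complex of polytopes, a face is {\it free} if it is a proper face of exactly one cell. An {\it elementary collapse} deletes such a face together with that cell, and it preserves the homotopy type. A complex is {\it collapsible} if elementary collapses reduce it to a vertex.

\begin{theorem}[\cite{cps}]\label{std}
(i) The normal map of a problem with a $P$-matrix is an orientation preserving PL homeomorphism of $R^n$.\\
(ii) A $P_0$-matrix $A$ is semimonotone, and $A+\ep I\in P$ for all $\ep>0$.\\
(iii) A strictly semimonotone matrix is a $Q$-matrix.
\end{theorem}

\begin{theorem}[\cite{ovch}]\label{maxmin}
Every PL function $R^m\to R$ is a maximum of finitely many minima of finitely many affine functions.
\end{theorem}

\begin{theorem}[\cite{edmonds}]\label{edm}
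Let $r_1,r_2$ be the rank functions of two matroids on a finite set $\al$. The largest size of a common independent set is $\min_{\beta\subseteq\al}\big(r_1(\beta)+r_2(\al\setminus\beta)\big)$.
\end{theorem}

\section{Some properties of rank one perturbations of $P_0$-matrices}
In this section
\begin{equation}\label{rk}
A=A_0+bc^T,\qquad A_0\in P_0,\quad b\neq0 .
\end{equation}
Every matrix with a principal $P_0$-submatrix of order $n-1$ has this form, since setting the remaining row to zero gives a $P_0$-matrix. In particular, \eqref{rk} covers bordered matrices.

\begin{lemma}\label{red}
Let $H$ be an orientation preserving PL homeomorphism of $R^n$, let $\phi$ be a real PL function, and let $G=H+\phi b$. Put $x(s)=H^{-1}(sb)$ and $f(s)=s+\phi(x(s))$. If $O$ is bounded and open and $G$ has no zero on $\partial O$, then
$$\deg(G,O,0)=\deg\big(f,\{s:x(s)\in O\},0\big).$$
\end{lemma}
\begin{proof}
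The left side equals $\deg(G\circ H^{-1},H(O),0)$. The map $G\circ H^{-1}$ differs from the identity by a map into the line spanned by $b$. By the reduction property of the degree we may restrict it to that line, where it is $f$.
\end{proof}

The path $x(s)$ may visit a neighborhood of one component many times, so the lemma alone does not bound the index. We have to show that the contributions of these visits cancel.

\begin{theorem}\label{index}
Let $A$ satisfy \eqref{rk} and let $q\in R^n$. Every bounded component of $\SOL(q,A)$ has index $-1$, $0$ or $1$.
\end{theorem}
\begin{proof}
Choose a basis of $R^n$ whose last vector is $b$. In this basis write points as $(y,s)\in R^{n-1}\times R$, and use the maximum norm. Let $C$ be a bounded component and $U$ a neighborhood as in the definition of its index. Take $\rho>0$ with $\|F\|\geq2\rho$ on $\partial U$. Take a connected open set $V$ with $C\subseteq V\subseteq U$ and $\|F\|<\rho/2$ on $V$.

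For small $\ep>0$, the map $G(x)=F(x)+\ep x^+$ satisfies $\|G\|>\rho$ on $\partial U$ and $\|G\|<\rho$ on $V$. It has no zero in $\overline U\setminus V$ and has the same degree on $U$ as $F$. Let $O$ be the component of $\{\|G\|<\rho\}$ containing $V$. Then $O\subseteq U$, and the index of $C$ is $\deg(G,O,0)$.

Write $G=H+(c^Tx^+)b$, where $H$ is the normal map of LCP$(q,A_0+\ep I)$. By Theorem \ref{std}, $H$ is an orientation preserving homeomorphism, and $G(H^{-1}(y,s))=(y,f(y,s))$ for a PL function $f$. The set $O'=H(O)$ is a bounded component of $\{|f|<\rho\}$ in the convex set
$$Z=(-\rho,\rho)^{n-1}\times R .$$
It meets the axis $y=0$ in finitely many intervals $(a_j,a_j')$, and $|f|=\rho$ at their ends. By Lemma \ref{red} the index equals
\begin{equation}\label{sum}
\frac1{2\rho}\sum_j\big(f(0,a_j')-f(0,a_j)\big).
\end{equation}

Define $\theta:Z\to R/2\rho\mathbb Z$ by $\theta=f$ on $O'$ and $\theta=\rho$ elsewhere. It is continuous because $|f|=\rho$ on $Z\cap\partial O'$. Since $Z$ is convex, $\theta$ has a continuous lift $\tilde\theta:Z\to R$. Since $O'$ is connected, the lift can be chosen equal to $f$ on all of $O'$. Outside $O'$ its values are odd multiples of $\rho$. Its range is an interval, and so lies in $[-\rho,\rho]$.

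On the axis, $\tilde\theta$ is constant on each component of the complement of the intervals $(a_j,a_j')$. Hence \eqref{sum} telescopes to $\big(\tilde\theta(0,s)-\tilde\theta(0,-s)\big)/2\rho$ for large $s$. This number is $-1$, $0$ or $1$.
\end{proof}

\begin{theorem}\label{stable}
Let $A$ satisfy \eqref{rk}. An isolated solution of LCP$(q,A)$ is stable if and only if its index is nonzero.
\end{theorem}
\begin{proof}
A nonzero index gives stability by homotopy invariance. Let $z^*=(x^*)^+$ be an isolated solution of index zero. Take a closed ball $U$ about $x^*$ that contains no other zero of $F$. Make it so small that $x^+-z^*$ and $F(x)$ are positively homogeneous functions of $x-x^*$ on $U$.

For small $\ep>0$, the map $G(x)=F(x)+\ep(x^+-z^*)$ has no zero on $\partial U$. By homogeneity $x^*$ is its only zero in $U$, and the index is still zero. The map $H(x)=G(x)-c^T(x^+-z^*)\,b$ is the normal map of a problem with the $P$-matrix $A_0+\ep I$, and $H(x^*)=0$.

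Use the notation of Lemma \ref{red}. By homogeneity, $\{s:x(s)\in U\}$ is an interval around $0$. On it $f$ vanishes only at $0$, and by the lemma $f$ does not change sign. Say $f\geq0$ there. A zero of $G+\delta b$ must be a point $x(s)$ with $f(s)=-\delta$, so for $\delta>0$ there is none in $U$. If $f\leq0$, take $\delta<0$.

Now $G+\delta b$ is the normal map of LCP$(q-\ep z^*+\delta b,\,A+\ep I)$. Solutions of these problems converging to $z^*$ as $\ep,\delta\to0$ would give zeros converging to $x^*$. Hence $z^*$ is not stable.
\end{proof}

\section{Properties of $\SOL(q,A)$ for bordered matrices}
Let $A$ be bordered and write $z=(z',t)$. If $q_n<0$, the problem is infeasible. If $q_n=0$, then $z'=0$ and the solution set is a closed half-line. The remaining case $q_n>0$ is exactly the strictly feasible one.

\begin{theorem}\label{main}
(i) Let $A$ be bordered and $q_n>0$. Then $\SOL(q,A)$ is a nonempty compact polyhedron. The indices of its components lie in $\{-1,0,1\}$ and have sum $1$.\\
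(ii) Conversely, let $X_1,\dots,X_m$ be nonempty compact connected polyhedra, and let $\iota_1,\dots,\iota_m\in\{-1,0,1\}$ have sum $1$. Then there are a bordered matrix $A$ with $B\in P_0\cap Q$ and a vector $q$ with $q_n>0$ such that $\SOL(q,A)$ has exactly $m$ components, of which the $k$th is PL homeomorphic to $X_k$ and has index $\iota_k$.
\end{theorem}

For part (ii) we write PL functions as circuits. We have $\max(a,a')=a+(a'-a)^+$ and $\min(a,a')=a-(a-a')^+$. So, by Theorem \ref{maxmin}, every PL function $h(p)$ has a representation
\begin{equation}\label{circ}
\xi_j=\big(\ell_j(p,\xi_1,\dots,\xi_{j-1})\big)^+\quad(j=1,\dots,l),\qquad h(p)=\hat h(p,\xi),
\end{equation}
in which $\ell_1,\dots,\ell_l$ and $\hat h$ are affine.

\begin{proof}[Proof of Theorem \ref{main}]
(i) Write $q=(q',q_n)$. Every solution has $v^Tz'\leq q_n$, so $z'$ is bounded. If $t>0$, then $v^Tz'=q_n$. Thus some $z'_i$ is positive, and $tu_i=-(q'+Bz')_i$ is bounded. These bounds are uniform when $q'$ moves along a segment to a positive vector, so the sum of the indices does not change along it. For $q>0$, semimonotonicity of $B$ forces $z'=0$, and then $t=0$. This solution has index $1$. Theorem \ref{index} gives the rest.

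(ii) {\it Step 1: two functions.} Renumber so that the nonzero $\iota_k$ read $1,-1,1,\dots,1$. Then
$$\omega_k=2(\iota_1+\dots+\iota_k)-1\in\{-1,1\},\qquad \omega_0=-1,\quad \omega_m=1.$$
Triangulate each $X_k$ and realize it as a subcomplex of the simplex with vertices $0,e_1,\dots,e_d$ in a common $R^d$, with $0\in X_k$. Put
$$h(s)=\min_{1\leq k\leq m}|s-k| .$$
Let $\gamma(s)=\omega_kh(s)$, where $k$ is the number of elements of $\{1,\dots,m\}$ below $s$. With distances in the maximum norm, put
$$g(s,y)=\gamma(s)+\sum_{k=1}^m\big(\dist(y,X_k)-|s-k|\big)^+ .$$
These functions are PL, and
\begin{equation}\label{g}
g(s,0)=\gamma(s),\qquad g(k,y)=\dist(y,X_k)\quad(1\leq k\leq m,\ y\in[0,1]^d).
\end{equation}
Represent $h$ as in \eqref{circ} by $\xi_j,\ell_j,\hat h$. Represent $g$ in the same way by $\zeta_j,\ell'_j,\hat g$.

{\it Step 2: the matrix.} The variables of the problem are, in this order,
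$$s,\quad \xi,\quad (y_1,y_1'),\dots,(y_d,y_d'),\quad \zeta,\quad \eta,\quad t .$$
Let $\Sigma$ be the sum of all variables before $\eta$. Put $T=m+1$ and $\tau=s+t-T$. Define $w=q+Az$ by
$$\begin{array}{lcl}
w_s&=&\tau,\\
w_{\xi_j}&=&\xi_j-\ell_j+\tau,\\
w_{y_i}&=&y_i+y_i'-1+\hat h+\sigma+\tau,\\
w_{y_i'}&=&y_i+y_i'-1+\tau,\\
w_{\zeta_j}&=&\zeta_j-\ell_j'+\tau,\\
w_\eta&=&\eta+\Sigma-\hat g-r+\kappa\tau,\\
w_t&=&r-\Sigma-\eta .
\end{array}$$
The constants $r,\kappa>0$ are chosen below. The required problem has $\sigma=0$; the values $\sigma\in(0,1]$ will be used to compute indices.

The matrix has the form \eqref{border} with $u=(1,\dots,1,\kappa)^T$ and $v=(1,\dots,1)^T$, and $q_n=r$. The block $B$ is block lower triangular, with diagonal blocks $[1]$ and $\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$. So $B\in P_0$. Looking at the first block in which a nonnegative vector is nonzero shows that $B$ is strictly semimonotone. Hence $B\in Q$.

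{\it Step 3: the solutions.} Fix $t\geq0$ and $\sigma\in[0,1]$, and impose \eqref{lcp} in every row except the last. Then
$$s=(T-t)^+,\quad \tau=(t-T)^+,\quad \xi_j=(\ell_j-\tau)^+,\quad \zeta_j=(\ell_j'-\tau)^+,$$
and $y_i+y_i'\leq1+|\hat h|$. Going through the variables in order, we see that $\Sigma$ and $\hat g$ are bounded independently of $t,\sigma,r,\kappa$. Choose $r>\sup\Sigma$. The row of $\eta$ determines $\eta$ and gives
\begin{equation}\label{wt}
w_t=\min(r-\Sigma,\ \kappa\tau-\hat g).
\end{equation}

First let $t>T$, so that $s=0$. As $\tau\to0$ we have $\hat h\to h(0)=1$. For small $\tau$ this gives $w_{y_i}>w_{y_i'}\geq0$, hence $y=0$, and so $\hat g\to\gamma(0)=-1$. Thus there is $\tau_0>0$, independent of $\sigma$ and $\kappa$, with $\hat g<0$ for $0<\tau\leq\tau_0$. Choose $\kappa>0$ with $\kappa\tau_0>\sup\hat g$. Then $w_t>0$ for every $t>T$, and no solution has $t>T$.

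Now let $0\leq t\leq T$. Then $\tau=0$, $\hat h=h(s)$ and $\hat g=g(s,y)$. The conditions in the rows of $y_i$ and $y_i'$ say exactly that
$$y_i,y_i'\geq0,\qquad y_i+y_i'=1,\qquad y_i\,(h(s)+\sigma)=0 .$$
At $t=0$ we get $y=0$ and $w_t=-\gamma(T)=-1$, which is infeasible. So by \eqref{wt} the solutions are the points with $g(s,y)=0$.

Take $\sigma=0$. If $s\notin\{1,\dots,m\}$, then $y=0$ and $g=\gamma(s)\neq0$. If $s=k$, then $y$ ranges over $[0,1]^d$, and by \eqref{g} we have $g=0$ exactly when $y\in X_k$. All other variables are determined by $(s,y)$. Hence the linear projection $z\mapsto(s,y)$ is a PL homeomorphism
$$\SOL(q,A)\longrightarrow\bigcup_{k=1}^m\{k\}\times X_k .$$
For $\sigma>0$ the same argument leaves $m$ solutions, those with $s=k$ and $y=0$.

{\it Step 4: the indices.} For $\sigma\in[0,1]$ the zeros of the normal map are uniformly bounded, and their first coordinate lies in $\{1,\dots,m\}$. By homotopy invariance, the index of the $k$th component equals that of the solution with $s=k$ for $\sigma=1$.

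At that solution $w_{y_i}>0$. Changing the coefficient of $y_i$ in $w_{y_i}$ from $1$ to $2$, for every $i$, therefore does not change the normal map $F$ nearby. After this change $B$ is a $P$-matrix. So $H(x)=(F_1(x),\dots,F_{n-1}(x),x_n)$ is the normal map of a problem with the $P$-matrix $\left[\begin{smallmatrix}B&u\\0&1\end{smallmatrix}\right]$.

Apply Lemma \ref{red} with $b=e_n$. For $t$ near $T-k$, the point $H^{-1}(te_n)$ is the one found in Step 3, with $y=0$. By \eqref{wt}, $f(t)=-\gamma(T-t)$ there. This function has sign $-\omega_k$ just to the left of $T-k$ and sign $-\omega_{k-1}$ just to the right. Its degree is $(\omega_k-\omega_{k-1})/2=\iota_k$.
\end{proof}

\begin{corol}
Every nonempty compact polyhedron is PL homeomorphic to $\SOL(q,A)$ for some $q$ and some bordered matrix $A$ with $B\in P_0\cap Q$.
\end{corol}
\begin{proof}
Assign index $1$ to one component and index $0$ to the others.
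\end{proof}

\begin{remk}
Theorem \ref{index} fails in rank two. Let $\Phi:R^2\to R^2$ be PL with an isolated zero of any prescribed degree at $(1,1)$. Represent both components of $\Phi(p)$ by one circuit \eqref{circ}. Take the variables $(\xi,p)$ with rows $w_{\xi_j}=\xi_j-\ell_j$ and $w_p=\hat\Phi(p,\xi)$. The leading block is unit triangular, so the matrix differs from a $P$-matrix in two rows. The proof of Lemma \ref{red}, with a plane in place of the line, shows that the solution with $p=(1,1)$ has the prescribed index.
\end{remk}

\section{Properties of $\SOL(q,A)$ under $P_0$-property}
\begin{defn}
A finite nonempty complex of polytopes is {\it closed of dimension $k\geq1$} if its maximal cells have dimension $k$ and each $(k-1)$-cell lies in at least two of them. It is {\it closed of dimension $0$} if it is a set of at least two points.
\end{defn}

Closed complexes need not carry any homology. The dunce hat \cite{zeeman} and Bing's house with two rooms are closed of dimension two and are contractible.

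\begin{theorem}\label{free}
Let $A\in P_0$, $q\in R^n$ and $k\geq0$. The bounded cells of $\SOL(q,A)$ include no closed subcomplex of dimension $k$ in which every $k$-cell contains a nondegenerate solution.
\end{theorem}

The proof cuts such a complex down one dimension at a time, changing the problem as it goes. We therefore need a class of maps that is preserved by these changes.

\begin{defn}
Let $M,N\in R^{n\times n}$. A {\it representative} of $(M,N)$ is a matrix whose $i$th column is $M_i$ or $N_i$ for each $i$. The pair is {\it admissible} if the determinants of its representatives are not all zero and no two have opposite signs. In that case the map
$$F(x)=c+M(x-a)^+-N(x-a)^-$$
is also called admissible. Its {\it open orthants} are the components of the set $\{x:x_i\neq a_i\text{ for all }i\}$.
\end{defn}

The normal map of a $P_0$-matrix is admissible. The determinants of the representatives of $(A,I)$ are the principal minors, including the empty minor $1$.

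\begin{lemma}\label{basic}
Let $F$ be admissible, with pair $(M,N)$.\\
(i) Among the matrices with columns $s_iM_i+t_iN_i$, where $s_i,t_i\geq0$, no two have determinants of opposite signs. If all $s_i,t_i$ are positive, the matrix is nonsingular.\\
(ii) $F$ does not take the same value at two points that lie in open orthants with nonsingular Jacobians.
\end{lemma}
\begin{proof}
Part (i) follows by expanding the determinant in each column. For (ii), put $F_\ep(x)=F(x)+\ep(M+N)x$. Then $F_\ep(x)-F_\ep(x')=E(x-x')$, where $E$ has columns $(\theta_i+\ep)M_i+(1-\theta_i+\ep)N_i$ with $\theta_i\in[0,1]$. By (i), $F_\ep$ is injective for $\ep>0$. Two preimages as in (ii) would both persist for small $\ep$, which is impossible.
\end{proof}

The next lemma finds linear dependences among the equations that can be replaced by new equations without losing admissibility.

\begin{lemma}\label{exact}
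Let $(M,N)$ be admissible with $M$ singular. There are a nonsingular matrix $\left[\begin{smallmatrix}W\\ \Lambda\end{smallmatrix}\right]$ and positive numbers $d_i$ with the following properties, where $L=\Lambda N$ and $\al=\{i:L_i\neq0\}$.\\
(i) $\Lambda M=0$ and $\al\neq\emptyset$.\\
(ii) For all $d_i'>0$, the pair with $i$th columns
$$\begin{bmatrix}WM_i\\ d_iL_i\end{bmatrix},\ \begin{bmatrix}WM_i\\ d_i'L_i\end{bmatrix}\quad(i\in\al),\qquad\quad
\begin{bmatrix}WM_i\\ 0\end{bmatrix},\ \begin{bmatrix}WN_i\\ 0\end{bmatrix}\quad(i\notin\al)$$
is admissible.
\end{lemma}
\begin{proof}
For $\al\subseteq\{1,\dots,n\}$, let $\mathcal L(\al)$ be the space of row vectors $\lambda$ with $\lambda M=0$ and $\lambda N_i=0$ for all $i\notin\al$. Consider the matrices $E$ with
$$E_i=M_i\quad(i\in\al),\qquad E_i=M_i+t_iN_i,\ \ t_i>0\quad(i\notin\al).$$
The left null space of each of them contains $\mathcal L(\al)$. Call $\al$ {\it exact} if $\mathcal L(\al)\neq0$ and the two spaces are equal for some $E$. The full index set is exact.

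Take a minimal exact set $\al$ with a corresponding $E$, and let $j=\dim\mathcal L(\al)$. By Lemma \ref{basic}(i), $\al\neq\emptyset$. Let the rows of $\Lambda$ be a basis of $\mathcal L(\al)$, and complete them by $W$ to a nonsingular matrix. Put $L=\Lambda N$, and let the columns of $K\in R^{n\times j}$ be a basis of $\ker E$. The columns of $L$ and the rows of $K$ define two matroids on $\al$, with rank functions $r_1$ and $r_2$. We have $r_2(\al)=j$. Indeed, a vector of $\ker E$ that vanishes on $\al$ is in the kernel of $E+\sum_{i\in\al}N_ie_i^T$, which is nonsingular by Lemma \ref{basic}(i).

{\it Claim.} No nonempty $\beta\subseteq\al$ with $r=r_1(\beta)<j$ contains a common independent set of size $r$.

Suppose $\beta$ does. Let the diagonal matrix $D$ equal $1$ on that set, be small and positive on the rest of $\beta$, and vanish elsewhere. Then $\rank LDK\geq r$. In bases adapted to the two null spaces of $E$, the matrix $E+\ep ND$ has a nonsingular block of order $n-j$, with Schur complement $\ep(LDK+O(\ep))$. So its nullity is at most $j-r$ for small $\ep>0$. Its left null space contains $\mathcal L(\al\setminus\beta)$, which has dimension $j-r\geq1$. Hence $\al\setminus\beta$ is exact, contrary to minimality. This proves the claim.

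Applied to singletons, the claim shows that $L_i\neq0$ for $i\in\al$. This gives (i). Next suppose that a largest common independent set $J$ has size less than $j$. Theorem \ref{edm} gives $\beta$ with $|J|=r_1(\beta)+r_2(\al\setminus\beta)$. Then $|J\cap\beta|=r_1(\beta)<j$, and $\beta\neq\emptyset$ because $r_2(\al)=j$. This contradicts the claim.

So $|J|=j$. As above, there is a diagonal matrix $D$, with entries $d_i>0$ on $\al$ and zero elsewhere, for which $LDK$ is nonsingular. Since $\ker WE=\ker E$, the matrix $\left[\begin{smallmatrix}WE\\ LD\end{smallmatrix}\right]$ is nonsingular. Expanding its determinant in the columns outside $\al$ shows that some representative of the pair in (ii) is nonsingular.

Finally, each representative of that pair is the limit, as $\ep\downarrow0$, of $\left[\begin{smallmatrix}W\\ \ep^{-1}\Lambda\end{smallmatrix}\right]E^\ep$. Here $E^\ep_i$ is $M_i+\ep d_iN_i$ or $M_i+\ep d_i'N_i$ for $i\in\al$, and is $M_i$ or $N_i$ otherwise. By Lemma \ref{basic}(i), no two of these limits have determinants of opposite signs.
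\end{proof}

\begin{proof}[Proof of Theorem \ref{free}]
Let $F$ be admissible and let $\Pi$ be an affine subspace. Call a closed complex $Y\subseteq F^{-1}(\Pi)$ of dimension $k$ {\it regular} if the following holds for each $k$-cell $\tau$: every relative interior point of $\tau$ lies in an open orthant and has a neighborhood in which $F^{-1}(\Pi)$ coincides with $\tau$.

If a cell of $\SOL(q,A)$ contains a nondegenerate solution, then all its relative interior points are nondegenerate, and the cell is the whole zero set of the normal map in one closed orthant. So a subcomplex as in the theorem would be regular, with $\Pi=\{0\}$. We show by induction on $k$ that no regular complex exists, for any $F$ and $\Pi$.

If $k=0$, the points of $Y$ are isolated in $F^{-1}(\Pi)$. So the Jacobians there are nonsingular and $\Pi$ is a point. This contradicts Lemma \ref{basic}(ii).

Let $k\geq1$. Passing to a subcomplex, we assume that $Y$ is connected, and that it is a simple cycle if $k=1$. We use the following observation. Let $\Psi$ be a function on $Y$ that is affine on each cell. Let $t$ lie strictly between its extreme values and differ from its values at the vertices. Then $Y\cap\{\Psi=t\}$ is closed of dimension $k-1$.

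{\it Case I: $F$ is not constant on $Y$.} Choose a linear function $\varphi$ such that $\Psi=\varphi\circ F$ is not constant on $Y$, and choose $t$ as above. The complex $Y\cap\{\Psi=t\}$ is regular for $F$ and $\Pi\cap\{\varphi=t\}$. This contradicts the induction hypothesis.

{\it Case II: $F$ is constant on $Y$.} We may assume that $F=0$ on $Y$, that $\Pi=\{0\}$ and that $a=0$. Reflecting a coordinate replaces $(M_i,N_i)$ by $(-N_i,-M_i)$ and preserves admissibility. So we may also assume that the relative interior of some $k$-cell lies in the positive orthant.

We first deal with the coordinates that are constant on $Y$. If $x_i=\bar x_i>0$ on $Y$, replace the $i$th term of $F$ by
$$M_i\bar x_i+(M_i+\delta N_i)(x_i-\bar x_i),\qquad \delta>0 .$$
The new map vanishes on $Y$. It is admissible by Lemma \ref{basic}(i), since the determinants of the representatives of a pair add up to the determinant of the sum of its two matrices. For small $\delta$ its Jacobian on each $k$-cell still has rank at least $n-k$, so $Y$ remains regular. Hence we may assume that $M_i=N_i$ whenever $x_i$ is constant on $Y$.

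The cell in the positive orthant shows that $M$ is singular and that $c$ is in its range. Take $W,\Lambda,L,\al$ and the $d_i$ from Lemma \ref{exact}. Then
\begin{equation}\label{rel}
\Lambda F(x)=-\sum_{i\in\al}L_ix_i^-\qquad\text{for all }x .
\end{equation}
If $M_i=N_i$, then $L_i=0$. So no coordinate in $\al$ is constant on $Y$.

Choose a row vector $\mu$ such that $l_i=\mu L_i\neq0$ for all $i\in\al$ and such that $\al_+=\{i\in\al:l_i>0\}$ is nonempty. Let $\Omega=\{x:x_i>0\text{ for all }i\in\al_+\}$. By \eqref{rel}, $\sum_{i\in\al}l_ix_i^-=0$ on $Y$. Therefore
\begin{equation}\label{pos}
x_i\geq0\qquad\text{for all }x\in Y\cap\Omega\text{ and }i\in\al .
\end{equation}

There are $x^0\in Y\cap\Omega$, $x^1\in Y$ and $p\in\al_+$ with $x^1_p<x^0_p$. If $Y\subseteq\Omega$, this holds because $x_p$ is not constant on $Y$. Otherwise take $x^0$ in the positive orthant and $x^1\notin\Omega$. For $i\in\al_+$ choose $b_i\in(0,x^0_i)$, different from the $i$th coordinates of all vertices of $Y$, with $b_p>x^1_p$. For $\kappa>0$ put
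$$\psi_i(s)=d_is-\kappa(s-b_i)^-\quad(i\in\al_+),\qquad \psi_i(s)=d_is\quad(i\in\al\setminus\al_+),$$
and let $\Psi(x)=\sum_{i\in\al}l_i\psi_i(x_i)$. The value $\Psi(x^0)$ does not depend on $\kappa$. Since $Y$ is compact, we can fix $\kappa$ so large that $\Psi\leq\Psi(x^0)-1$ at $x^1$ and on $Y\setminus\Omega$.

Subdivide $Y$ by the hyperplanes $x_i=b_i$, $i\in\al_+$. Choose $t\in(\Psi(x^0)-1,\Psi(x^0))$ different from the values of $\Psi$ at the vertices of the subdivision. Then $Y'=Y\cap\{\Psi=t\}$ is closed of dimension $k-1$ and lies in $\Omega$.

Let $\hat F$ be obtained from $F$ by replacing $N_i$ with $M_i$ for all $i\in\al$. Define
$$F'(x)=\begin{bmatrix}W\hat F(x)\\ \sum_{i\in\al}L_i\psi_i(x_i)\end{bmatrix},\qquad
\Pi'=\left\{\begin{bmatrix}0\\ \eta\end{bmatrix}:\mu\eta=t\right\}.$$
By Lemma \ref{exact}(ii), $F'$ is admissible. Its corner has coordinates $b_i$ on $\al_+$ and $0$ elsewhere. By \eqref{pos}, $\hat F=F=0$ on $Y'$, so $F'(Y')\subseteq\Pi'$.

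Let $x$ be a relative interior point of a maximal cell of $Y'$. It is a relative interior point of a $k$-cell $\tau$ of the subdivision. So it lies in an open orthant of $F$ and, by the choice of the $b_i$, in an open orthant of $F'$. With \eqref{pos} this gives $x_i>0$ for all $i\in\al$. Near $x$ we therefore have $\hat F=F$, and $\Lambda F=0$ by \eqref{rel}. Thus, near $x$,
$$(F')^{-1}(\Pi')=\{F=0,\ \Psi=t\}=\tau\cap\{\Psi=t\}.$$
So $Y'$ is regular of dimension $k-1$, which contradicts the induction hypothesis.
\end{proof}

\begin{corol}\label{coll}
Let $A\in P_0$, and let $\SOL(q,A)$ be bounded of dimension $d\geq1$. Suppose that each of its $d$-cells contains a nondegenerate solution. Then $\SOL(q,A)$ collapses to a subcomplex of dimension less than $d$. If $d\leq2$, it is collapsible.
\end{corol}
\begin{proof}
Remove $d$-cells by elementary collapses for as long as possible. Any remaining $d$-cells would generate a closed complex, contrary to Theorem \ref{free}.

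For the last statement we use the argument of Browder and Gupta \cite{bg}. Let $U$ be a bounded open neighborhood that retracts onto $S=F^{-1}(0)$, with $\|F\|\geq2\rho>0$ on $\partial U$. For small $\ep>0$, the set $\{x:\|F(x)+\ep x^+\|<\rho\}$ contains $S$ and misses $\partial U$. By Theorem \ref{std} it is homeomorphic to a ball, so it lies in $U$. Hence $S$ is a retract of a ball and is contractible. If $d\leq2$, the subcomplex obtained above is therefore a tree or a point, and is collapsible.
\end{proof}

Under the hypothesis of Corollary \ref{coll}, the solution set can be neither the dunce hat nor Bing's house. By Theorem \ref{main}, both spaces occur for bordered matrices.

\section{Numerical illustration}
\begin{examp}
Let
$$A=\begin{bmatrix}1&0&1\\3&1&1\\-1&-1&0\end{bmatrix},\qquad q=\begin{bmatrix}-4\\-7\\2\end{bmatrix}.$$
The matrix is bordered, and its leading block is a $P$-matrix. However, $\det A=-1$. For $z_3=t\geq0$, the first two rows give $z_1=(4-t)^+$ and $z_2=(7-t-3z_1)^+$. Hence
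$$w_3=\begin{cases}t-2,&0\leq t\leq5/2,\\ 3-t,&5/2\leq t\leq4,\\ \min(t-5,2),&t\geq4.\end{cases}$$
There are exactly three solutions:
\begin{center}
\begin{tabular}{|c|c|r|}\hline
$z^T$&$w^T$&index\\ \hline
$(2,0,2)$&$(0,1,0)$&$1$\\
$(1,1,3)$&$(0,0,0)$&$-1$\\
$(0,2,5)$&$(1,0,0)$&$1$\\ \hline
\end{tabular}
\end{center}
Thus $A\notin P_0$ and $\SOL(q,A)$ is disconnected. The indices agree with Theorem \ref{main}, and all three solutions are stable.
\end{examp}

\section{Concluding remark}
Theorem \ref{main} determines the solution sets of bordered semimonotone star matrices up to PL homeomorphism, together with their indices. Of the connectedness that holds for the leading block in $P_0\cap Q$, only the bound on the index survives the border.

For $P_0$-matrices our result is not a complete classification. Theorem \ref{free} needs a nondegenerate solution in each maximal cell of the subcomplex, and Corollary \ref{coll} lowers the dimension only once. We do not know whether every nonempty bounded solution set of a $P_0$-matrix is collapsible.

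\end{document}
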